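\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\bz}{\mathbf z}
\newcommand{\Var}{\mathbf{var}}

\numberwithin{equation}{section}

\title{An Exponential Moment Approach to Minimum Error Entropy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the consistency and the convergence rates that Hu, Fan, Wu and Zhou established for minimum error
entropy (MEE) regression with a large scaling parameter $h$. Each candidate function is compared directly with the best
approximation in the hypothesis space through one exponential moment. When that moment is taken at scale $h$, the cost of
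linearizing the exponential and the cost of replacing the MEE loss by the square loss have the same pointwise bound. One
elementary inequality absorbs both, and a union bound finishes the proof. No concentration inequality is quoted, and no
error decomposition or ratio inequality is needed. The resulting bounds contain the original ones, including their
dependence on every parameter, and are sharper for heavy tailed outputs.
\end{abstract}

\section{Introduction}

In information theoretical learning, a predictor is judged by an entropy of its error instead of a second moment. The
minimum error entropy (MEE) principle \cite{EP, Principe} applies this idea to regression, where it is mainly used for
non-Gaussian noise. The density of the error is estimated from the residuals $y_i-f(x_i)$ by Parzen windowing, with a
windowing function $G$ and a scaling parameter $h$. This gives the empirical R\'enyi entropy of order $2$, namely
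$-\log I_\bz(f)$ with
$$ I_\bz(f)=\frac{1}{m^2h}\sum_{i,j=1}^m G\left(\frac{[(y_i-f(x_i))-(y_j-f(x_j))]^2}{2h^2}\right). $$

The first consistency theorem and convergence rates for this criterion are due to Hu, Fan, Wu and Zhou \cite{HFWZ}. They
compare a population version of the criterion with a variance and decompose the error around its minimizer. The sample
error is then bounded by a uniform ratio inequality, derived from a variance estimate with a fractional exponent and a
Bernstein type inequality for U-statistics. In \cite{FHWZ} the same authors treat small and fixed $h$ as well, and obtain
the rate $m^{-1/4}$ for large $h$ under different assumptions. The approach of \cite{HFWZ} was adapted to correntropy and
other robust losses in \cite{FHSYS, FW, Feng}, and to MEE under weaker moment conditions in \cite{HFW}. To our knowledge,
these analyses keep the architecture of a comparison theorem, a variance estimate and a concentration inequality.

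The purpose of this paper is to prove the main theorem of \cite{HFWZ} without that architecture. The tools are classical.
Bounding the probability that a poor function beats a good one by an exponential moment of their loss difference is the
Cram\'er--Chernoff argument behind the central condition of van Erven et al.\ \cite{vE}. The idea that a soft truncation
yields exponential moments at its own scale is due to Catoni \cite{Catoni} and Audibert and Catoni \cite{AC}; see also
\cite{BJL, ZZ} for its use over function classes. The passage from all pairs to disjoint pairs is Hoeffding's
\cite{Hoeffding}. From \cite{HFWZ} we keep the identity (\ref{ident}) and the idea of comparing the loss with a quadratic.
Our contribution is Lemma \ref{key}, which lets these ideas work in one step. Everything we use is proved below.

We work in the setting of \cite{HFWZ}. Let $\mathcal X$ be a separable metric space, let $(X,Y)$ have law $\rho$ on
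$\mathcal Z=\mathcal X\times\RR$, and let $f_\rho(x)=\E[Y|X=x]$. The sample $\bz=\{z_i=(x_i,y_i)\}_{i=1}^m$ consists of
independent draws from $\rho$. The hypothesis space $\HH$ is a compact subset of $C(\mathcal X)$ with the supremum norm.

\begin{definition}
The MEE algorithm on $\HH$ returns a minimizer of the empirical entropy, that is, a function
\begin{equation}\label{alg}
f_\bz\in\arg\max_{f\in\HH} I_\bz(f).
\end{equation}
\end{definition}

Adding a constant to $f$ does not change $I_\bz(f)$, so the error is measured by
$$ V(f)=\Var[f(X)-f_\rho(X)]. $$
All our bounds hold simultaneously for all maximizers in (\ref{alg}).

\section{Main Results on Consistency and Rates}

We assume throughout that $h\ge1$, that
\begin{equation}\label{moment}
\E[|Y|^q]<\infty\quad\hbox{for some } q\ge2,
\end{equation}
and that
\begin{equation}\label{window}
G\in C^2[0,\infty),\quad G'_+(0)=-1,\quad C_G:=\sup_{u>0}\,(1+u)\left(|G'(u)|+|G''(u)|\right)<\infty.
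\end{equation}
Letting $u\to0$ shows that $C_G\ge1$. We put
$$ r=\min\{q/2,\,2\}\in[1,2], $$
and take $r=2$ when $Y$ is bounded.

\begin{definition}
The approximation error is $\mathcal D=\inf_{f\in\HH}V(f)$. For $s>0$, the covering number $\mathcal N(\HH,s)$ is the least
number of balls of radius $s$ in $C(\mathcal X)$, centered in $\HH$, whose union contains $\HH$.
\end{definition}

The following two theorems, proved in Section \ref{proofs}, contain Theorems 1 and 2 of \cite{HFWZ}. We use the numbering
of the arXiv version.

\begin{theorem}\label{consist}
Let (\ref{moment}) and (\ref{window}) hold, and let $0<\epsilon\le1$ and $0<\delta<1$. There are thresholds
$h_\epsilon\ge1$ and $m_{\epsilon,\delta}(h)$ such that $V(f_\bz)\le\mathcal D+\epsilon$ with confidence $1-\delta$ whenever
$h\ge h_\epsilon$ and $m\ge m_{\epsilon,\delta}(h)$.
\end{theorem}

\begin{theorem}\label{main}
Let (\ref{moment}) and (\ref{window}) hold, and suppose that for some $p,A_p>0$,
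\begin{equation}\label{cover}
\log\mathcal N(\HH,s)\le A_ps^{-p},\qquad\forall s>0.
\end{equation}
Let $0<\eta\le1$ and $0<\delta<1$. Then, with confidence $1-\delta$,
\begin{equation}\label{bd}
V(f_\bz)\le(1+\eta)\mathcal D+C\left(\eta^{1-r}h^{-r}+h\,m^{-\frac1{1+p}}\right)\log\frac2\delta .
\end{equation}
When $|Y|\le M$ almost surely, we also have, with confidence $1-\delta$,
\begin{equation}\label{bdM}
V(f_\bz)\le(1+\eta)\mathcal D+\frac C\eta\left(h^{-2}+m^{-\frac1{1+p}}\right)\log\frac2\delta .
\end{equation}
The constants $C$ are specified in the proof and do not depend on $m$, $h$, $\eta$ or $\delta$.
\end{theorem}

\begin{remark}
Bound (\ref{bdM}) is the second bound of \cite[Theorem 2]{HFWZ}. The first bound there is
$$ V(f_\bz)\le(1+\eta)\mathcal D+C\eta^{\frac{2-q}2}\left(h^{-\min\{q-2,2\}}+h\,m^{-\frac1{1+p}}\right)\log\frac2\delta . $$
It follows from (\ref{bd}), because $r\ge\min\{q-2,2\}$ and $1\le\eta^{1-r}\le\eta^{(2-q)/2}$. The further assumptions
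$q>2$ and $f_\rho\in L^\infty$ made in \cite{HFWZ} are not needed.
\end{remark}

\section{Technical Difficulty and the Key Inequality}

The difficulty identified in \cite{HFWZ} is that $f_\rho$ need not minimize the expected MEE loss, so the excess risk can
be negative and cannot by itself control a variance. We avoid normalizing by the excess risk. The loss is compared with a
quadratic pointwise, inside an exponential, and the expectation is taken last.

\subsection{Pairwise residuals and the loss}

Since $V$ is continuous on the compact set $\HH$, there is $f_*\in\HH$ with $V(f_*)=\mathcal D$. Let
$\ell(t)=-h^2G(t^2/(2h^2))$. For $f\in\HH$, define functions of a pair $z=(x,y)$, $z'=(x',y')$ by
$$ e_f=(y-f(x))-(y'-f(x')),\qquad \Delta_f=e_f-e_{f_*}, $$
$$ U_f=\ell(e_f)-\ell(e_{f_*}),\qquad Q_f=\tfrac12e_f^2-\tfrac12e_{f_*}^2 . $$
With $B=1+4\sup_{f\in\HH}\|f\|_\infty$ and $W=|y-y'|+B$, we have $|\Delta_f|\le B$ and $|e_f|\le W$.

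Expectations of these functions are taken over independent $z,z'$ with law $\rho$. Two independent copies of a random
variable $\xi$ satisfy $\E[(\xi-\xi')^2]=2\Var[\xi]$, and $Y-f_\rho(X)$ is uncorrelated with every square integrable
function of $X$. Thus
\begin{equation}\label{ident}
\tfrac12\E[e_f^2]=\Var[Y-f(X)]=\Var[Y-f_\rho(X)]+V(f),
\end{equation}
and
\begin{equation}\label{means}
\E[Q_f]=V(f)-\mathcal D,\qquad \E[\Delta_f^2]=2\Var[f(X)-f_*(X)]\le4\left(V(f)+\mathcal D\right).
\end{equation}

\begin{lemma}\label{loss}
For all $f,g\in\HH$,
$$ |U_f-U_g|\le C_G\min\{W,h\}\,|e_f-e_g|\qquad\hbox{and}\qquad |U_f-Q_f|\le\frac{C_GW^2}{h}\,|\Delta_f| . $$
\end{lemma}

\begin{proof}
Put $u=t^2/(2h^2)$, so that $\ell'(t)=-tG'(u)$. From (\ref{window}) and $1+u\ge2\sqrt u$ we get
$$ |\ell'(t)|\le\frac{C_G|t|}{1+u}\le C_G\min\{|t|,h\} $$
and
$$ |\ell'(t)-t|=|t|\,|G'(u)-G'_+(0)|\le|t|\int_0^u\frac{C_G\,dv}{2\sqrt v}\le\frac{C_Gt^2}{h}. $$
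Integrate the first estimate between $e_g$ and $e_f$, and the second between $e_{f_*}$ and $e_f$. Both intervals lie in
$[-W,W]$.
\end{proof}

\subsection{One exponential moment}

Fix $0<\eta\le1$ and set
$$ \theta=\frac\eta{24},\qquad K=24B\,\E\left[(2C_GW^2)^r\right],\qquad b=K\eta^{1-r}h^{-r}. $$
The constant $K$ is finite because $2r\le q$. The two parts of Theorem \ref{main} come from two choices of the scale $T$
of the exponential moment:
\begin{equation}\label{scale}
\hbox{(a) } T=BC_Gh;\qquad\hbox{(b) } T=\frac{C_G^2(2M+B)^2}{\theta},\ \hbox{ if } |Y|\le M\hbox{ almost surely}.
\end{equation}
In case (b) we have $W\le2M+B$ outside a null set, which we ignore. For either choice $C_G\min\{W,h\}\le T/B$. Since
$U_{f_*}=0$ and $B\ge1$, Lemma \ref{loss} gives
\begin{equation}\label{lip}
|U_f|\le C_GW|\Delta_f|,\qquad |U_f|\le T,\qquad |U_f-U_g|\le2T\|f-g\|_\infty .
\end{equation}

\begin{lemma}\label{key}
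Let $T$ be either scale in (\ref{scale}). If $t\ge0$ and $f\in\HH$ satisfies $V(f)\ge(1+\eta)\mathcal D+2b+2t$, then
$$ \E\left[e^{-U_f/T}\right]\le e^{-t/T}. $$
\end{lemma}

\begin{proof}
We omit the subscript $f$. We have $|U|\le T$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. Hence
$$ \E\left[e^{-U/T}\right]\le1-\frac1T\,\E\left[U-\frac{U^2}T\right], $$
and it suffices to show that $\E[U-U^2/T]\ge t$.

Put $a=2C_GW^2/h$. Lemma \ref{loss} says that $|U-Q|\le\frac12a|\Delta|$. By the first bound in (\ref{lip}), the term
$U^2/T$ is at most the same quantity $\frac12a|\Delta|$ in case (a), and at most $\theta\Delta^2$ in case (b). So in both
cases
\begin{equation}\label{pointwise}
|U-Q|+\frac{U^2}T\le\theta\Delta^2+a|\Delta|\le2\theta\Delta^2+B\theta^{1-r}a^r .
\end{equation}
The last step is clear if $a\le\theta|\Delta|$. Otherwise it follows from
$|\Delta|\le\min\{B,a/\theta\}\le B^{2-r}(a/\theta)^{r-1}\le B(a/\theta)^{r-1}$.

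The last term of (\ref{pointwise}) has expectation at most $b$. Therefore (\ref{means}) gives
$$ \E\left[U-\frac{U^2}T\right]\ge\E[Q]-2\theta\,\E[\Delta^2]-b
\ge\left(1-\frac\eta3\right)V(f)-\left(1+\frac\eta3\right)\mathcal D-b . $$
This is at least $t$, since $(1-\frac\eta3)(1+\eta)\ge1+\frac\eta3$ and $1-\frac\eta3\ge\frac12$.
\end{proof}

\section{Sample Error Estimates}

Let $m\ge2$ and $n=\lfloor m/2\rfloor$. For a function $U$ on $\mathcal Z\times\mathcal Z$, write
$$ \widehat U=\frac1{m(m-1)}\sum_{i\ne j}U(z_i,z_j). $$
The diagonal terms of $I_\bz(f)$ do not depend on $f$. So $I_\bz(f_\bz)\ge I_\bz(f_*)$ means that
$\widehat U_{f_\bz}\le0$, and this is the only property of $f_\bz$ that we use. The dependence between pairs is removed by
the averaging argument of Hoeffding \cite{Hoeffding}.

\begin{lemma}\label{pairs}
If $U$ is measurable and essentially bounded, then $\E[e^{n\widehat U}]\le(\E[e^U])^n$.
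\end{lemma}

\begin{proof}
For a permutation $\pi$ of $\{1,\ldots,m\}$, let $S_\pi=\sum_{k=1}^nU(z_{\pi(2k-1)},z_{\pi(2k)})$. Its terms are
independent, so $\E[e^{S_\pi}]=(\E[e^U])^n$. The average of $S_\pi$ over all $\pi$ is $n\widehat U$, and the exponential
function is convex.
\end{proof}

\begin{prop}\label{oracle}
Let $T$ be either scale in (\ref{scale}), and let $m\ge2$, $s>0$ and $0<\delta<1$. With confidence $1-\delta$,
\begin{equation}\label{oraclebd}
V(f_\bz)\le(1+\eta)\mathcal D+2K\eta^{1-r}h^{-r}+8T\left(s+\frac1m\log\frac{\mathcal N(\HH,s)}\delta\right).
\end{equation}
\end{prop}

\begin{proof}
Let $N=\mathcal N(\HH,s)$ and $t=4T(s+\frac1m\log\frac N\delta)$. Call $f\in\HH$ \emph{bad} if $V(f)$ exceeds the right
side of (\ref{oraclebd}), which equals $(1+\eta)\mathcal D+2b+2t$. For a fixed bad $f$, Markov's inequality and Lemmas
\ref{pairs} and \ref{key} give
$$ \mathrm{Prob}\left\{\widehat U_f\le4Ts\right\}\le e^{4ns}\,\E\left[e^{-n\widehat U_f/T}\right]\le e^{4ns-nt/T}
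=\left(\frac\delta N\right)^{4n/m}\le\frac\delta N . $$
Cover $\HH$ by $N$ balls of radius $s$, and select one bad function from each ball that contains one. The selection does
not depend on the sample. If $f_\bz$ is bad, it lies within distance $2s$ of a selected function $f$, and (\ref{lip})
yields $\widehat U_f\le\widehat U_{f_\bz}+4Ts\le4Ts$. By the union bound, this happens with probability at most $\delta$.
\end{proof}

\section{Proof of Main Results}\label{proofs}

It remains to choose the radius $s$.

\begin{proof}[Proof of Theorem \ref{consist}]
Take $\eta=\epsilon/(3+3\mathcal D)$, and choose $h_\epsilon\ge1$ with $2K\eta^{1-r}h_\epsilon^{-r}\le\epsilon/3$. Given
$h\ge h_\epsilon$, use scale (a) and put $s=\epsilon/(48T)$. The number
$m_{\epsilon,\delta}(h)=2+s^{-1}\log(\mathcal N(\HH,s)/\delta)$ is finite by compactness. For
$m\ge m_{\epsilon,\delta}(h)$, the last term of (\ref{oraclebd}) is at most $16Ts=\epsilon/3$. Hence the right side of
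(\ref{oraclebd}) is at most $\mathcal D+\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $m\ge2$ and take $s=m^{-1/(1+p)}$. By (\ref{cover}) and $2\log2\ge1$,
$$ s+\frac1m\log\frac{\mathcal N(\HH,s)}\delta\le s\left(1+A_p+\log\frac1\delta\right)
\le2(1+A_p)\,m^{-\frac1{1+p}}\log\frac2\delta . $$
Proposition \ref{oracle} with scale (a) now gives (\ref{bd}) with
$$ C=4K+16(1+A_p)BC_G . $$
With scale (b) and $r=2$ it gives (\ref{bdM}) with
$$ C=4K+384(1+A_p)C_G^2(2M+B)^2 . $$
For $m=1$ both bounds hold surely, since (\ref{ident}) shows that $V(f)\le\frac12\E[W^2]\le K\le C\log2$ for all
$f\in\HH$.
\end{proof}

\section{Conclusion and Discussion}

The proof in \cite{HFWZ} passes through seven lemmas, a comparison theorem and a proposition, and one of the lemmas is a
quoted concentration inequality. Here inequality (\ref{pointwise}) does the work of both the comparison theorem and the
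variance estimate. Because $f$ is compared directly with $f_*$, neither the minimizer of the expected MEE loss nor an error
decomposition appears. Because only bad functions are covered, no ratio inequality is needed, and there is no implicit
inequality to solve for the error.

The argument also bears on a question in \cite[Remark 2]{HFWZ}. With $\eta=1$ and $h=m^{1/((1+r)(1+p))}$, the last term of
(\ref{bd}) has order $m^{-\gamma/(1+p)}$, where $\gamma=r/(1+r)$. For $q\ge4$ this is the value $\gamma=2/3$ of
\cite{HFWZ}, against $\gamma=1$ for bounded outputs, and the authors ask whether the gap can be narrowed. A similar
saturation is discussed for correntropy in \cite{Feng}. The following remark, which is not needed above, narrows the gap by
changing only (\ref{pointwise}).

\begin{remark}
For $q>4$, bound (\ref{bd}) also holds with $r=\min\{q/2,4\}$. To see this, use $1+v\ge v^{1-r/4}$ in the integral in the
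proof of Lemma \ref{loss}. This gives $|\ell'(t)-t|\le2C_G|t|^{1+r/2}h^{-r/2}$, and so
$$ |U-Q|\le2C_GW^{1+r/2}h^{-r/2}|\Delta|\le\theta\Delta^2+\theta^{-1}C_G^2W^{2+r}h^{-r}\le\theta\Delta^2+\theta^{1-r}a^r. $$
Here $a=2C_GW^2/h$ as before, and we used $r\ge2$ and $W\ge1$. With scale (a), the inequality
$a\le\theta+\theta^{1-r}a^r$ gives
$$ U^2/T\le a\Delta^2\le\theta\Delta^2+B^2\theta^{1-r}a^r . $$
Thus $|U-Q|+U^2/T\le2\theta\Delta^2+2B^2\theta^{1-r}a^r$. The rest of the proof is unchanged, with
$K=2\cdot24^{r-1}B^2\,\E[(2C_GW^2)^r]$. We obtain $\gamma=\min\{q/(q+2),\,4/5\}>2/3$.
\end{remark}

We do not claim that these exponents are optimal, and we have not compared them with those of \cite{HFW}. Outputs of
infinite variance, which are allowed in \cite{FW, Feng, HFW}, lie outside our argument because (\ref{ident}) uses second
moments.

\end{document}
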